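# Steering multi-topic beliefs through dissonance alone over signed social networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-topic belief formation model of Bizyaeva, Franci and Leonard when the only controls are the attention and the four positive gains shared by all agents. No bias is applied and no edge is changed. We assume odd analytic saturations and diagonalizable adjacency matrices. We require schedules that keep the model arbitrarily close to its linearization, but place no fixed bound on their duration or parameter values. For an undirected communication graph, we prove that every nonzero belief state can be steered exactly to every other if and only if there is no nontrivial synchrony subspace and social and external dissonance select disjoint sets of eigenvalue pairs. For directed graphs in general position, the same criterion holds with one further spectral condition. Given a synchrony-free belief system, almost every large undirected signed network is controllable if the spectrum of the belief system extends further left than right, and almost none is if it extends further right.

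## I. Introduction

Influence over a group need not carry any content. News media change what people attend to, neuromodulators rescale the responses of entire circuits, and the operator of a robot team may be able to broadcast only a few gains. In each case one would like to know how much of the collective state such a signal can determine.

The model of Bizyaeva, Franci and Leonard [1] makes this question precise. Agents hold beliefs on several topics, coupled through a communication graph and a belief system graph. Four gains weigh self-appraisal and three kinds of cognitive dissonance, following Networks of Beliefs theory [2]. It is shown in [1] that the gains select the pattern in which beliefs form. Social dissonance selects a set $\Lambda_1$ of eigenvalue pairs of the two graphs, and external dissonance selects a possibly different set $\Lambda_2$.

The eigenvectors do not depend on the gains, which suggests that the gains only choose from a fixed menu of patterns. Indeed, in the linearized model, time-varying gains reach a set of dimension at most four, however large the group is. We ask: **which belief states can be reached in the nonlinear model by varying the gains over time?**

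Earlier work steers opinions through distributed inputs [3], edge signs [4], or edge weights [5]. Closest in spirit is [6], where the variance and mean of an opinion distribution are controlled through topic weights. Gain modulation has been used to shape the outputs of recurrent neural networks [7]. Complete controllability of saturating networks is known with additive inputs [8], and when weight matrices and biases are the controls [9], [10]. Here there are only five nonnegative scalar controls and no additive input. To our knowledge, no controllability criterion was known in this setting.

Our contributions, under the standing assumptions of Section III, are as follows.

1. If $\Lambda_1$ and $\Lambda_2$ intersect, nearly linear schedules cannot move beliefs away from the common patterns.
2. We characterize exact controllability by nearly linear schedules, for all undirected communication graphs and for directed pairs in general position. Although the nonlinearity may be arbitrarily weak, it gives control of every belief of every agent.
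3. For a fixed synchrony-free belief system and a large random undirected network, we reduce the criterion to one inequality on the belief system, apart from its equality case.

We draw on the extension technique of Jurdjevic and Kupka [11], Krener's accessibility argument [12], Brammer's use of rotation with one-sided controls [13], and the role of dominated splittings in bilinear control [14]. The independence of dilated sigmoids is a standard device [15]. The main new step is an analysis of states at which self-appraisal and social dissonance cancel.

Section II gives background and Section III states the control problem. Section IV treats locking, Section V controllability, and Section VI random networks. Section VII concludes. All proofs are in the Appendix.

## II. Background

### A. Notation and mathematical preliminaries

There are $N_a\ge2$ agents and $N_o\ge2$ topics. The communication and belief system graphs have adjacency matrices $A$ and $B$, with entries in $\{0,\pm1\}$ and zero diagonals. A belief state is a matrix $Z\in\mathbb X=\mathbb R^{N_a\times N_o}$, with columns $Z^\dagger_j$ and Frobenius norm $\|Z\|$. The operators
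$$\mathsf AZ=AZ,\qquad \mathsf BZ=ZB^T$$
commute. Scalars also denote multiples of the identity, and scalar functions act entrywise.

Let $\lambda_{\min},\lambda_{\max}$ be the extreme real parts of the eigenvalues of $A$, and $\mu_{\min},\mu_{\max}$ those for $B$. The traces vanish, so both ranges contain $0$. Among pairs $(\lambda,\mu)\in\sigma(A)\times\sigma(B)$, define as in [1]:

- $\Lambda_1$, the pairs maximizing both $\operatorname{Re}\lambda$ and $\operatorname{Re}\mu$;
- $\Lambda_2$, the pairs maximizing $\operatorname{Re}(\lambda\mu)$.

Define $\Lambda_1^-$ and $\Lambda_2^-$ in the same way by minimizing.

The *mode* of a pair consists of the real parts of the vectors in its joint eigenspace for $\mathsf A,\mathsf B$. Conjugate pairs have the same mode. A mode is *real* if $\lambda$ and $\mu$ are both real, and *nonreal* otherwise. For a diagonalizable operator, the *space of rate $\xi$* is the real invariant subspace of the eigenvalues with real part $\xi$.

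### B. Synchrony in signed graphs

A *polydiagonal* is a subspace defined by relations $x_i=\pm x_k$, where $i=k$ is allowed [16]. Equivalently, it is spanned by $\{0,\pm1\}$-vectors with disjoint supports. Intersections and coordinate projections of polydiagonals are polydiagonals. We write $\Delta(Z)$ for the smallest polydiagonal containing $Z$.

A graph is *synchrony-free* if its adjacency matrix leaves no polydiagonal invariant except $\{0\}$ and the whole space. The *pair* of graphs is synchrony-free if the same holds for polydiagonals of $\mathbb X$ invariant under both $\mathsf A$ and $\mathsf B$. In that case each graph is synchrony-free, since an invariant polydiagonal of one graph can be imposed on all columns or on all rows.

**Lemma II.1 (Structure of synchrony).** *Let $A$ be synchrony-free, and let $\Gamma$ be the group of signed permutation matrices that commute with $A$.*

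*i) In an $\mathsf A$-invariant polydiagonal of $\mathbb X$, some columns are free, and each other column is zero or a fixed element of $\Gamma$ times a free column.*

*ii) Every nonzero matrix in the rational span of $\Gamma$ is invertible.*

*iii) If $A$ has a simple real eigenvalue and $B$ is synchrony-free, then the pair is synchrony-free.*

## III. Belief formation with time-varying gains

**Standing assumptions.** The matrices $A$ and $B$ are diagonalizable over $\mathbb C$. The saturations $S_1,S_2:\mathbb R\to\mathbb R$ are bounded, odd and real analytic, with $S_m'(0)=1$.

For example, one may take $S_1(y)=\tanh y$ and $S_2(y)=\frac12\tanh 2y$, as in [1]. The unbiased homogeneous model of [1] is then
$$\dot Z=-dZ+u\,G_g(Z),\qquad G_g(Z)=S_1(Y_1)+\mathsf BS_2(Y_2),\tag{1}$$
$$Y_1=(\alpha+\gamma\mathsf A)Z,\qquad Y_2=(\beta+\delta\mathsf A)Z .$$
The damping $d>0$ is fixed and $u\ge0$ is the attention. The gains $g=(\alpha,\beta,\gamma,\delta)$ weigh self-appraisal and personal, social and external dissonance, in that order. The linearization of $G_g$ at $0$ is
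$$W_g=\alpha+\gamma\mathsf A+\beta\mathsf B+\delta\mathsf{AB}.\tag{2}$$
These operators commute, which gives the four-dimensional bound mentioned in Section I.

A *schedule* is a piecewise constant choice of $u\ge0$ and $g\in(0,\infty)^4$ on finitely many bounded time intervals.

**Definition 1.** The gains $g$ are *$\varepsilon$-gentle at $Z$* if, for $m=1,2$,
$$\|Y_m\|<\varepsilon,\qquad \|S_m(Y_m)-Y_m\|<\varepsilon\min(\beta,\gamma,\delta)\,\|Z\|.\tag{3}$$
A schedule is $\varepsilon$-gentle along a trajectory if (3) holds throughout each of its closed intervals. The model is *gently controllable* if, for every $\varepsilon>0$ and all nonzero $Z_0,Z_1\in\mathbb X$, some $\varepsilon$-gentle schedule steers $Z_0$ exactly to $Z_1$.

Condition (3) says that no signal comes close to saturating, and that the linearization error is small compared with each dissonance gain. For any compact set of positive gains, it holds at all sufficiently small nonzero states. It therefore covers the near-neutral regime of the bifurcation analysis in [1].

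## IV. Locked beliefs: dominant patterns

**Proposition IV.1 (Locking).** *Split the eigenvalue pairs into a high and a low group in one of two ways:*

- *the high group is $\Lambda_1\cap\Lambda_2$; or*
- *the low group is $\Lambda_1^-\cap\Lambda_2^-$.*

*Suppose both groups are nonempty. Let $x$ and $y$ be the norms of the high and low components of $Z$, in a norm that makes a joint eigenbasis orthonormal. There is $c>0$, depending only on the graphs, such that no $\varepsilon$-gentle trajectory leaves the cone $\{y\le\theta x\}$ whenever $c\varepsilon<\theta<1/(c\varepsilon)$.*

Thus a pattern favored by both social and external dissonance cannot be displaced by gentle schedules.

## V. Steerable beliefs: complete controllability

### A. The criterion

**Definition 2.** The graphs are in *general position* if:

- **(G1)** $\lambda_{\max},\mu_{\max}>0$. In each graph the eigenvalues are simple, and distinct eigenvalues have the same real part only if they are conjugate.
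- **(G2)** Each of $\Lambda_2$ and $\Lambda_2^-$ corresponds to a single mode.
- **(G3)** Two distinct, nonconjugate, nonreal eigenvalues of the same graph never have imaginary parts whose ratio is an odd integer.
- **(G4)** No mode lies in a proper polydiagonal of $\mathbb X$.

**Theorem V.1 (Controllability by dissonance).** *Under the standing assumptions, suppose that $A$ has real spectrum or that the graphs are in general position. Then (1) is gently controllable if and only if:*

- **(C1)** *the pair of graphs is synchrony-free;*
- **(C2)** $\Lambda_1\cap\Lambda_2=\emptyset$;
- **(C3)** $\Lambda_1^-\cap\Lambda_2^-=\emptyset$.

*If $A$ has real spectrum, in particular if the communication graph is undirected, then (C2) implies (C3), and (C2) is equivalent to*
$$\lambda_{\min}\mu_{\min}>\lambda_{\max}\mu_{\max}.\tag{4}$$

In general position (C1) is automatic, because every nonzero invariant subspace contains a mode.

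The mechanism is clearest for an undirected network. Under (4), external dissonance drives beliefs toward $E=\ker(\mathsf A-\lambda_{\min})$, while social dissonance drives them away from $E$. On $E$, the choice $\alpha=\gamma|\lambda_{\min}|$ cancels the signal $Y_1$. Near this *blind spot*, positive gains produce signals of either sign, and we show that a full neighborhood can be reached. Social dissonance then expands that neighborhood over the state space.

### B. Four steps of the proof

Fix $\varepsilon>0$ and $Z_0\ne0$. Let $K$ be the closure of the set of states reachable from $Z_0$ by $\varepsilon$-gentle schedules. Call a subspace *interior* if all its nonzero points lie in $\operatorname{int}K$.

**Lemma V.2 (Accessibility).** *Assume (C1). For each $Z\ne0$, the states $\varepsilon$-gently reachable from $Z$ form a set with nonempty interior. So do the states from which $Z$ is $\varepsilon$-gently reachable.*

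**Lemma V.3 (Linear flows).** *The set $K$ is invariant under positive scaling and under $e^{tW_g}$ for $t\ge0$, $\alpha\in\mathbb R$ and $\beta,\gamma,\delta\ge0$. For $W\in\{\mathsf A,\mathsf B,\mathsf{AB}\}$:*

*i) the spectral projection onto the space of highest rate maps $K$ into $K$;*

*ii) if the space of rate $\xi$ meets $\operatorname{int}K$, then $K$ contains the sum of all spaces of higher rate;*

*iii) if the space of lowest rate is interior, then $K=\mathbb X$.*

**Lemma V.4 (Blind spots).** *Assume (C1), and let $\lambda<0$ be a real eigenvalue of $A$. If $K$ contains a nonzero point of $E=\ker(\mathsf A-\lambda)$, then $E$ is interior.*

**Lemma V.5 (Rotating modes).** *Assume general position.*

*i) A nonreal mode that contains a nonzero point of $K$ is interior.*

*ii) Let $X\subset K$ be a sum of modes containing a real mode $M$. Let $\Pi$ be a spectral projection such that every real mode in its range lies in $X$. For each nonzero $P\in M$, the point $\Pi P$ lies in the interior of $\Pi K$, relative to the range of $\Pi$.*

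### C. Examples

**Example V.1.** Take the belief system
$$B=\begin{pmatrix}0&1&0\\0&0&1\\-1&1&0\end{pmatrix}.$$
Its characteristic polynomial is $x^3-x+1$, with roots near $-1.325$ and $0.662\pm0.562i$. Let eight cooperative agents communicate over the $E_8$ tree, which is a seven-vertex path with a leaf attached to its third vertex. Its characteristic polynomial is $x^8-7x^6+14x^4-8x^2+1$, the minimal polynomial of $2\cos(\pi/30)$.

Both polynomials are irreducible, so neither matrix has a nontrivial rational invariant subspace. Lemma II.1.iii gives (C1). Since $\lambda_{\min}=-\lambda_{\max}$ and $\mu_{\min}=-2\mu_{\max}$, inequality (4) holds. The 24 beliefs can therefore be steered from any nonzero state to any other. Changing the entry $-1$ of $B$ to $+1$ reverses (4), and Proposition IV.1 applies instead.

**Example V.2.** Keep the original $B$ and use the directed five-agent network of [1, Sec. IV]. Its characteristic polynomial is $x^5-x^3+2x^2+x-2$. The roots are near $0.823$, $0.745\pm1.061i$ and $-1.157\pm0.327i$, so there is no integer factor of degree one or two.

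The maximum of $\operatorname{Re}(\lambda\mu)$ is about $1.53$, attained only on $\Lambda_1^-$. The minimum is about $-1.09$, attained only at the real pair. Thus (G1)–(G3), (C2) and (C3) hold. By irreducibility, suitably scaled eigenvectors of $A$ and $B$ have entries forming rational bases of $\mathbb Q(\lambda)$ and $\mathbb Q(\mu)$. The degrees 5 and 3 are coprime, so the 15 products of entries are rationally independent. This gives (G4), and the model is gently controllable.

## VI. Large random networks

**Theorem VI.1 (The belief system decides).** *Under the standing assumptions, fix a synchrony-free belief system $B$. Choose $A$ uniformly among undirected signed graphs on $n$ agents. As $n\to\infty$, the probability that (1) is gently controllable tends to $1$ if $|\mu_{\min}|>\mu_{\max}$, and to $0$ if $|\mu_{\min}|<\mu_{\max}$.*

Belief systems of Class I in [1], which are eventually positive up to switching, satisfy $|\mu_{\min}|<\mu_{\max}$. Among the systems covered by the theorem, they protect almost every large network from complete gentle control. Their negatives expose almost every large network to it.

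## VII. Discussion and final remarks

The sets $\Lambda_1$ and $\Lambda_2$ were introduced in [1] to say which pattern forms at a bifurcation. Theorem V.1 shows that they also decide whether the gains can prescribe the entire belief state. The criterion depends only on the graphs, although the control itself relies on the nonlinearity.

The result has limits. A schedule depends on the initial state, and we give no bound on its duration, attention or gains. The target is reached but need not be an equilibrium. Conditions (C2) and (C3) are proved necessary only for gentle schedules. Sufficiency remains open when $A$ has nonreal eigenvalues and general position fails.

## Appendix

### Three tools

**Preserved sets.** A smooth vector field on an open set *preserves* $K$ if its forward trajectories from $K$ stay in $K$ while they remain in that open set. By continuous dependence, this property passes to positive multiples and to smooth locally uniform limits.

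Condition (3) is open in $(g,Z)$ and does not involve $u$. Hence each field (1) preserves $K$ on the set where $g$ is gentle. Taking $u=0$, or dividing by $u\to\infty$, shows that $-Z$ and $G_g$ do as well. On a compact subset of $\mathbb X\setminus\{0\}$, the gains $sg$ are gentle for small $s>0$, because the error in (3) is $O(s^3)$.

**Covering.** Let $\mathbb D$ be a closed Euclidean unit ball. A continuous map $\varphi$ on $\mathbb D$ with $\|\varphi(x)-x\|\le\frac12$ covers $\frac12\mathbb D$. To see this, apply Brouwer's theorem to $x\mapsto x-\varphi(x)+y$.

**Spans.** For every $Y\in\mathbb X$ and $s_0>0$,
$$\operatorname{span}\{S_1(sY):0<s<s_0\}=\Delta(Y).\tag{5}$$
Indeed, let $y_k$ be the distinct nonzero magnitudes of the entries of $Y$. Their signed indicator matrices form a basis of $\Delta(Y)$. A functional annihilating the left side takes values $c_k$ on this basis with $\sum_kc_kS_1(sy_k)=0$. Since $S_1$ is not a polynomial, $\sum_kc_ky_k^n=0$ for infinitely many $n$. Hence all $c_k$ vanish.

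For $Z\ne0$, the gains gentle at $Z$ form a nonempty open set. By analyticity, a functional annihilating $G_g(Z)$ on this set does so for all $g\in\mathbb R^4$. Use (5) along the $\alpha$-axis, and differentiate in $\gamma$ and $\beta$ at $g=0$, to obtain
$$\operatorname{span}\{G_g(Z):g\text{ gentle at }Z\}\supset\Delta(Z)\cup\{\mathsf AZ,\mathsf BZ\}.\tag{6}$$

### Proof of Lemma II.1

i) Let $D$ be the polydiagonal. Its projection onto any column is an $A$-invariant polydiagonal, so it is zero or full. A relation on $D$ therefore either follows from the vanishing of columns or links two different full columns $j,l$.

In the second case, project $D$ onto these two columns to get $D_{jl}$. The slice $\{x:(x,0)\in D_{jl}\}$ is an invariant polydiagonal. The relation makes it proper, so it is zero. Thus $D_{jl}$ has dimension $N_a$ and projects isomorphically onto each column. Each of its $N_a$ disjointly supported basis vectors then has exactly one nonzero entry in each column. So $D_{jl}$ is the graph of a signed permutation $Q$, and invariance gives $Q\in\Gamma$. Choose one free column from each class of linked columns.

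ii) For $Q\in\Gamma\setminus\{I\}$, the space $\ker(Q-I)$ is a proper invariant polydiagonal, so it is zero. If $Q$ had odd prime order $r$, then $\sum_{k<r}Q^ke_1$ would be a fixed vector. It would be nonzero, since its coordinate sum is odd. Thus $\Gamma$ is a 2-group. Its only involution is $-I$, because $Q^2=I$ gives $(Q-I)(Q+I)=0$.

A finite 2-group with one involution is cyclic or generalized quaternion [17, 5.3.6]. So $\Gamma$ is generated by an element $Q$ with $Q^n=-I$, where $n$ is a power of 2, and possibly an element $Q'$ with $Q'^2=-I$ and $Q'Q=Q^{-1}Q'$.

Put $\zeta=e^{i\pi/n}$. The rational span of $\Gamma$ is a unital homomorphic image of $\mathbb Q(\zeta)$, or of the subalgebra $\mathbb Q(\zeta)+\mathbb Q(\zeta)\mathbf j$ of Hamilton's quaternions. Both are division rings, which proves the claim.

iii) Each $Q\in\Gamma$ maps the simple eigenvector to plus or minus itself, so $Q=\pm I$ by ii). By i), an $\mathsf A$-invariant polydiagonal consists of all matrices whose rows lie in one polydiagonal of $\mathbb R^{N_o}$. Invariance under $\mathsf B$ makes the latter $B$-invariant, hence zero or full. ∎

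### Proof of Proposition IV.1

Each of $\operatorname{Re}\lambda$, $\operatorname{Re}\mu$ and $\operatorname{Re}(\lambda\mu)$ is at least as large on a high pair as on a low pair, and at least one inequality is strict. Put $m=\min(\beta,\gamma,\delta)$. Every high rate of $W_g$ then exceeds every low rate by at least $\kappa m$, where $\kappa>0$ depends only on the graphs.

By (3), the difference $G_g(Z)-W_gZ$ has norm at most $c_1\varepsilon m(x+y)$ in the chosen norm. For $r=y/x$ this gives
$$\dot r/r\le um\bigl[-\kappa+c_1\varepsilon(2+r+1/r)\bigr].$$
With $c=4c_1/\kappa$, the right side is nonpositive for $c\varepsilon\le r\le1/(c\varepsilon)$. So $r$ cannot cross $\theta$ upward. ∎

### Proof of Lemma V.2

We follow [12]. Consider gentle schedules starting from $Z$, with the endpoint viewed as a function of the positive durations. Choose a schedule at which this map has the largest possible rank. By the constant rank theorem, the reachable set contains a submanifold $\mathcal N$ of that dimension.

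Every field (1) is tangent to $\mathcal N$ wherever its gains are gentle, since otherwise appending it would raise the rank. Comparing $u=0$ and $u=1$ shows that every gentle $G_g$ is tangent too.

Choose $P\in\mathcal N$ maximizing $\dim\Delta(P)$. For nearby $P'\in\mathcal N$, every relation satisfied by $P'$ is satisfied by $P$. Hence $\Delta(P')\supset\Delta(P)$, and equality holds by maximality. So $\mathcal N$ lies locally in $\Delta(P)$.

By (6), $\mathcal N$ is locally open in $\Delta(P)$, and $\mathsf AP',\mathsf BP'\in\Delta(P)$ for all such $P'$. Thus $\Delta(P)$ is a nonzero invariant polydiagonal, and (C1) gives $\Delta(P)=\mathbb X$. The same argument applies in reversed time. ∎

### Proof of Lemma V.3

For positive $g$, we have $G_{sg}/s\to W_g$ as $s\to0$. Taking further limits, $W_g$ preserves $K$ for all nonnegative $g$. In particular, both $Z$ and $-Z$ preserve $K$. This gives scaling invariance and allows any real $\alpha$.

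i) Shift $W$ by a scalar so that its highest rate is zero. On the top space, its flow is a product of rotations, so it returns arbitrarily close to the identity. Hence $e^{t_nW}$ tends to the projection along some sequence $t_n\to\infty$.

ii) Let $P\in\operatorname{int}K$ lie in the space of rate $\xi$. Shift $W$ so that this rate is negative and all higher rates are positive. Let $Y$ lie in the sum of the higher spaces. For large $t$, we have $P+e^{-tW}Y\in K$, and so $e^{tW}P+Y\in K$. The latter tends to $Y$.

iii) Suppose $Z$ has a nonzero component in the lowest space. The normalization of $e^{-tW}Z$ approaches the unit sphere of that space, which is a compact subset of $\operatorname{int}K$. Hence $e^{-tW}Z\in K$ for large $t$, and so $Z\in K$. Such $Z$ are dense. ∎

### Proof of Lemma V.4

Let $0\ne P\in K\cap E$. Put $C=\mathsf A-\lambda$, and magnify $K$ near $P$ by setting $K_h=(K-P)/h$ for $h>0$.

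*Step 1: limit fields.* Since $\lambda<0$, the operators $C$ and $C\mathsf B=\mathsf{AB}-\lambda\mathsf B$ have the form (2) with nonnegative gains. Both annihilate $P$, so their flows preserve every $K_h$.

Next fix $a\in\mathbb R$ and $c>0$, and take
$$\alpha=a-\lambda c/h,\qquad\gamma=c/h,\qquad\beta=-\lambda h^{-1/2},\qquad\delta=h^{-1/2}.$$
These gains are positive for small $h$. At $Z=P+hY$, the signals are
$$Y_1=aP+cCY+ahY,\qquad Y_2=h^{1/2}CY .$$
Also $\min(\beta,\gamma,\delta)\to\infty$ as $h\to0$. So for small $h$ the gains are gentle on any given compact subset of $\{Y:\|aP+cCY\|<\varepsilon\}$. On this open set,
$$f_{a,c}(Y)=S_1(aP+cCY)$$
is the locally uniform limit of the fields $Y\mapsto G_g(P+hY)$, which preserve $K_h$.

*Step 2: available translations.* Let $\mathbb D$ be the closed unit ball of $\mathbb X$. Let $\mathcal F$ consist of the continuous maps $\mathbb D\to\mathbb X$ that are uniform limits, as $h\to0$, of continuous maps $\mathbb D\to K_h$.

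The class $\mathcal F$ contains the zero map and is closed under uniform limits. It is also closed under following a field from Step 1 for a nonnegative time depending continuously on $x\in\mathbb D$, provided the trajectories stay in the domain of the field. Define the linear subspace
$$U=\{w:\ \varphi+\tau w\in\mathcal F\text{ for all }\varphi\in\mathcal F\text{ and all continuous }\tau:\mathbb D\to\mathbb R\}.$$

For $w\in U$ and $L\in\{C,C\mathsf B\}$, the maps
$$e^{tL}(\varphi+\tau w/t)-\tau w/t$$
belong to $\mathcal F$ and tend to $\varphi+\tau Lw$ as $t\downarrow0$. Therefore
$$CU\subset U,\qquad C\mathsf BU\subset U.\tag{7}$$

Now put $V=\mathbb RP+CU$. Take $Y_0=aP+Cw\in V$ with $w\in U$ and $\|Y_0\|<\varepsilon$. Translate by $w/c$, follow $f_{a,c}$, and translate back. This amounts to following the field $Y\mapsto S_1(Y_0+cCY)$. As $c\to0$, its domain exhausts $\mathbb X$ and it tends to the constant field $S_1(Y_0)$.

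Thus $\varphi+\tau S_1(Y_0)\in\mathcal F$ whenever $\tau\ge0$. The same holds for $-Y_0$, so oddness gives $S_1(Y_0)\in U$. Choose $Y_0\in V$ satisfying no polydiagonal relation that fails on $V$. By (5), the polydiagonal $D=\Delta(Y_0)$ satisfies
$$\mathbb RP+CU\subset D\subset U.\tag{8}$$

*Step 3: all translations are available.* By (7) and (8), $CD\subset D$ and $C^2\mathsf BD\subset D$. In particular, $D$ is $\mathsf A$-invariant, so Lemma II.1.i applies.

Let $\ell(Z)=0$ be one of the defining column equations, with $\ell(Z)=Z_l^\dagger$ or $\ell(Z)=Z_l^\dagger-QZ_k^\dagger$. Then $\ell(CZ)=(A-\lambda)\ell(Z)$. For $Z\in D$, we can write
$$\ell(\mathsf BZ)=\sum_{j\text{ free}}H_jZ_j^\dagger,$$
where each $H_j$ is an integer combination of elements of $\Gamma$.

The inclusion $C^2\mathsf BD\subset D$ gives $(A-\lambda)^2H_j=0$. The matrix $A-\lambda$ has nonzero trace, so its square is nonzero. Hence $H_j$ is singular, and $H_j=0$ by Lemma II.1.ii. So $D$ is also $\mathsf B$-invariant. It contains $P$, and (C1) gives $D=U=\mathbb X$.

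*Step 4: conclusion.* Adding the coordinate functions one at a time to the zero map shows that the identity belongs to $\mathcal F$. By the covering tool, $K_h\supset\frac12\mathbb D$ for small $h$. Hence $P\in\operatorname{int}K$.

It follows that $K\cap(E\setminus\{0\})$ is both open and closed in $E\setminus\{0\}$. The latter is connected, since $\dim E\ge N_o\ge2$. ∎

### Proof of Lemma V.5

The frequency of a pair under $W_g$ is
$$\omega=\gamma\operatorname{Im}\lambda+\beta\operatorname{Im}\mu+\delta\operatorname{Im}(\lambda\mu).$$
For a nonreal pair, this is a nonzero linear form in $(\beta,\gamma,\delta)$.

We claim that no other mode has a frequency form equal to $k\omega$ with $k$ odd. Suppose $(\lambda',\mu')$ has this form and, say, $\lambda$ is nonreal. By (G3), after conjugating the pair if necessary, $\lambda'=\lambda$ and $k=1$. Then $\mu'-\mu$ is real and $(\mu'-\mu)\operatorname{Im}\lambda=0$, so $\mu'=\mu$. The case of nonreal $\mu$ is symmetric.

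Choose positive $\beta,\gamma,\delta$ outside countably many hyperplanes, so that these nonvanishing and nonresonance properties hold for the resulting numbers. In either part, let $M$ be the mode in question. Choose $\alpha\in\mathbb R$ so that $W=W_g$ has rate zero on $M$.

- In i), rotation and scaling give $M\subset K$. Set $X=M$, $\Pi=I$, $T=\pi/|\omega|$ and $s=-1$.
- In ii), set $s=1$. Choose $T>0$ with $T|\omega'|<\pi$ for every frequency $\omega'$.

Put $R=se^{TW}$. In both cases $R$ is the identity on $M$. It has no positive eigenvalue on any mode in the range of $\Pi$ that lies outside $X$.

By (G4), choose $P\in M$ with $\Delta(P)=\mathbb X$. In ii), every nonzero $P\in M$ qualifies. Let $\mathcal Q$ be the convex cone generated by $\Pi X$ and the vectors
$$\Pi R^nG_g(P),\qquad n\ge0,\quad g\text{ gentle at }P.$$
It satisfies $R\mathcal Q\subset\mathcal Q$, and it spans the range of $\Pi$ by (6).

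Suppose $\mathcal Q$ is not the whole range. Its dual cone is then nonzero, closed, pointed, and invariant under $\psi\mapsto\psi R$. Brouwer's theorem on a compact base of the dual cone gives $\psi\ne0$ with $\psi R=\rho\psi$ and $\rho>0$. This functional vanishes on the subspace $\Pi X$. It also vanishes on the remaining modes of the range, where $R-\rho$ is invertible. This is a contradiction.

Hence $\Pi X$ and finitely many vectors $\Pi R^{n_i}G_{g_i}(P)$ generate the whole range as a cone. Take an even $n\ge\max_i n_i$. Start at $P+x$, where $x\in X$, and follow $W$ for total time $nT$. When time $n_iT$ remains, insert the flow of $G_{g_i}$ for time $t_i\ge0$.

At that moment the unperturbed trajectory is at $s^{n_i}P$, where $g_i$ is gentle by oddness. For small $(x,t)$, the endpoint therefore lies in $K$ and equals
$$\Phi(x,t)=P+R^nx+\sum_it_iR^{n_i}G_{g_i}(P)+o(\|x\|+|t|).$$

Let $(e_k)$ be an orthonormal basis of the range of $\Pi$. Since $R^nX=X$, there are parameters $q_k^\pm=(x,t)$ with $t\ge0$ whose projected linear terms are $\pm e_k$. Put $q(y)=\sum_k(y_k^+q_k^++y_k^-q_k^-)$, where $y_k^\pm$ are the positive and negative parts of the coordinates of $y$.

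The maps $y\mapsto\Pi[\Phi(hq(y))-P]/h$ tend uniformly to the identity on the unit ball as $h\downarrow0$. The covering tool shows that $\Pi P$ is interior to $\Pi K$, which proves ii). In i), rotation and scaling carry $P$ to every nonzero point of $M$, and they preserve $\operatorname{int}K$. ∎

### Proof of Theorem V.1

*Necessity.* Odd entrywise functions preserve polydiagonals. So a polydiagonal invariant under $\mathsf A$ and $\mathsf B$ is invariant under every schedule, and (C1) is necessary.

If (C2) or (C3) fails, Proposition IV.1 rules out gentle controllability unless the relevant intersection contains all pairs. In that case $\operatorname{Re}\lambda$, $\operatorname{Re}\mu$ and $\operatorname{Re}(\lambda\mu)$ are constant. The traces vanish, so these constants are zero, and $\lambda\mu=0$ for every pair. Diagonalizability gives $A=0$ or $B=0$, and then (C1) fails.

*Reduction of sufficiency.* It is enough to prove $K=\mathbb X$ for every $\varepsilon$ and $Z_0$. The reachable set of $Z_0$ is then dense. By Lemma V.2, it meets the set of states from which $Z_1$ can be reached. Concatenating the two schedules reaches $Z_1$ exactly.

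Lemma V.2 also shows that $K$ has nonempty interior. By Lemma V.3.i, $K$ therefore contains a nonzero point in the space of highest rate of $\mathsf{AB}$.

*Real spectrum.* Here $\operatorname{Re}(\lambda\mu)=\lambda\operatorname{Re}\mu$. Its maximum is the larger of $\lambda_{\max}\mu_{\max}$ and $\lambda_{\min}\mu_{\min}$, so (C2) is equivalent to (4).

Under (4), we have $\lambda_{\min}<0$ and $\Lambda_2=\Lambda_1^-$. The products $\lambda\mu$ sum to zero and their largest real part is positive, so (C3) follows.

The space of highest rate of $\mathsf{AB}$ lies in $E=\ker(\mathsf A-\lambda_{\min})$. By Lemma V.4, $E$ is interior. Lemma V.3.iii, applied to $\mathsf A$, gives $K=\mathbb X$.

*General position.* Let $(\lambda,\mu)\in\Lambda_2$. By (G2), its mode contains a nonzero point of $K$. Averaging a leading eigenvalue of $B$ with its conjugate shows that
$$\operatorname{Re}(\lambda\mu)\ge\lambda_{\max}\mu_{\max}>0.\tag{9}$$
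If the pair is real, then $\lambda<0$, since otherwise (9) would place it in $\Lambda_1$. So the mode is interior, by Lemma V.4 in the real case and Lemma V.5.i otherwise.

Let $X_+$ be the space of highest rate of $\mathsf B$. We claim that $X_+\subset K$. If $\operatorname{Re}\mu<\mu_{\max}$, this follows from Lemma V.3.ii.

Suppose instead that $\operatorname{Re}\mu=\mu_{\max}$. Then $\operatorname{Re}\lambda<\lambda_{\max}$ by (C2), and (9) forces $\mu$ to be nonreal. By (G1), $X_+$ contains no real mode. Lemma V.3.ii for $\mathsf A$ places in $K$ a mode $M$ whose pair has real parts $(\lambda_{\max},\mu_{\min})$. There are two cases.

- If $M$ is nonreal, it is interior. Lemma V.3.ii for $\mathsf B$ gives $X_+\subset K$.
- If $M$ is real, apply Lemma V.5.ii with $X=M$ and $\Pi$ the projection onto $X_+$. Since $\Pi M=0$, the cone $\Pi K$ contains a neighborhood of zero in $X_+$, so it equals $X_+$. Lemma V.3.i gives $X_+\subset K$.

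This proves the claim. In particular, $K$ contains a mode whose pair has real parts $(\lambda_{\min},\mu_{\max})$. If $\lambda_{\min}$ is itself an eigenvalue of $A$, it is negative, and Lemmas V.4 and V.3.iii give $K=\mathbb X$.

Otherwise this mode is nonreal, hence interior. By Lemma V.3.ii, $K$ contains the sum $X$ of all modes with $\operatorname{Re}\lambda>\lambda_{\min}$. This sum includes every real mode. Lemma V.5, with $\Pi=I$, shows that each mode in $X$ is interior.

One of these modes has real parts $(\lambda_{\max},\mu_{\min})$. Lemma V.3.ii for $\mathsf B$ therefore places in $K$ every mode with $\operatorname{Re}\mu>\mu_{\min}$. Each such mode lies in $X$ or is nonreal, so it is interior.

Every mode outside $\Lambda_1^-$ is now known to be interior. By (C3) and (G2), these include the space of lowest rate of $\mathsf{AB}$. Lemma V.3.iii gives $K=\mathbb X$. ∎

### Proof of Theorem VI.1

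The entries of $A$ above the diagonal are independent and uniform on $\{0,\pm1\}$. We use two published facts.

- The spectrum of $A$ is simple with probability tending to one [18].
- Both $\lambda_{\max}/\sqrt n$ and $-\lambda_{\min}/\sqrt n$ tend in probability to $2\sqrt{2/3}$, by [19] and the semicircle law.

The second fact settles (4) in both cases. By Theorem V.1 and Lemma II.1.iii, it remains to show that $A$ is synchrony-free with probability tending to one. Consider polydiagonals $D$ of dimension $k\ge1$ and codimension $m=n-k\ge1$.

*Case $k\ge3$.* There are at most $\binom nk(2k+1)^m$ choices of $D$. Invariance means that the block of $A$ from $D$ to $D^\perp$ vanishes. This block map has rank $km$ on all symmetric matrices. On diagonal matrices its rank is at most $m$, since it annihilates those that are constant on each of the $k$ supports.

Its rank on symmetric matrices with zero diagonal is thus at least $(k-1)m$. Hence $D$ is invariant with probability at most $3^{-(k-1)m}$. For some $c>0$ and all $k\ge3$, we have $(2k+1)3^{1-k}\le e^{-ck}$. The total probability is therefore at most
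$$\sum_kn^{\min(k,m)}e^{-ckm}\le2\sum_{j\ge1}\bigl(ne^{-cn/2}\bigr)^j\longrightarrow0 .$$

*Case $k\le2$.* Let $x$ be the sum of the $\{0,\pm1\}$ basis vectors of $D$. Invariance requires $Ax\in D$.

Suppose the support of $x$ has fewer than $\sqrt n$ elements. There are at most $(2n+1)^{\sqrt n}$ such vectors. For each, $Ax$ vanishes off the support with probability at most $3^{-(n-\sqrt n)}$. The total tends to zero.

Otherwise, fix $t=\lceil\sqrt n\rceil$ indices in the support. Condition on all entries of $A$ except those joining these indices to the others. The remaining $n-t$ coordinates of $Ax$ are then independent, and each takes any given value with probability $O(t^{-1/2})$. There are at most $5^n$ choices of basis and $(2n+1)^2$ possible values of $Ax$ in $D$. The total probability is at most $5^n(2n+1)^2\,[O(t^{-1/2})]^{n-t}$, which tends to zero. ∎
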